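\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\dive}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\title{Training two-layer neural networks on the Poisson equation with a small smooth source: stretched exponential accuracy and overfitting time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

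\begin{abstract}
Dus and Ehrlacher solve the Poisson equation with Neumann condition on $[0,1]^d$ by the mean-field gradient flow of a two-layer network with a smoothed hat activation. They left open the convergence of this flow and its dependence on the number of Monte Carlo samples. We study both questions for sources of Gevrey order less than $3/2$, multiplied by a small factor $\lambda$, with zero initial output weights and uniformly distributed initial hidden parameters. Without any convergence assumption, we prove that the relative error falls to $O(\exp(-c\lambda^{-4/(3d+14)}))$. Accuracy $\varepsilon$ is reached with a width and a factor $1/\lambda$ that are only polynomial in $\log(1/\varepsilon)$. For a variant whose neurons are tensor products of the same hat, of almost any size, and for small cosine polynomial sources, the gradient curve converges exactly to a global minimizer. With $n$ fixed samples and $1/\lambda$ polylogarithmic in $n$, the original network reaches the error $n^{-1/2}$ up to logarithms. It does not overfit before time $\exp(n^{2/(5d)-o(1)})$, whatever $\lambda$, and the exponent $2/(5d)$ is optimal among bounds uniform in $\lambda$. The constants depend on $d$.
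\end{abstract}

\section{Introduction}

\subsection{Literature review}

Lu, Lu and Wang~\cite{LLW} showed that the solution of the Poisson equation on the cube with a Barron source is approximated by a two-layer network of width $m$ with error $O(m^{-1/2})$. Dus and Ehrlacher~\cite{DE} asked whether training finds such a network. They describe training as a gradient curve in Wasserstein space and prove that, if this curve has a limit, the limit solves the equation. Their conclusion points to two gaps. The convergence itself is only observed numerically, and the effect of replacing integrals by sums over samples is not analysed.

Earlier work bears on these gaps in the following ways.

\begin{itemize}
\item \emph{Does the mean-field flow converge?} The theorem of Chizat and Bach~\cite{CB} and its extensions~\cite{W,PPP} assume the convergence of the measure or of the velocity potential. Chizat, Colombo, Colombo and Fern\'andez-Real~\cite{CCCF} prove quantitative local convergence for Riesz kernels and for ReLU networks. These kernels have algebraically decaying eigenvalues. The activation of~\cite{DE} is $C^\infty$, so its eigenvalues decay faster than any power.

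\item \emph{What is gained by rescaling?} Since the equation is linear, one may train on the source $\lambda f$ and divide the result by $\lambda$. As $\lambda\to0$ this is lazy training~\cite{JGH,COB}. The comparison with the linearized model in~\cite{COB} holds on bounded time intervals, and for all times under a spectral gap, which is absent here. The guarantees we know of concern a finite training set with polynomial width~\cite{LY}, the linear limit itself~\cite{JSC}, or algebraic rates in the width~\cite{GW}. Polylogarithmic width is known to suffice for classification with a margin~\cite{JT}, and for smooth kernels when the hidden layer is frozen~\cite{Bach}.

\item \emph{What happens with finitely many samples?} The sampled Ritz energy is in general unbounded from below, and severe overfitting has been reported~\cite{RTOP}. The bounds of~\cite{LLW} avoid this by constraining the weights. They do not say how long unconstrained training may last.
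\end{itemize}

This paper turns the smoothness of the activation into an advantage. Up to time $e^\ell$, the velocity field of the neurons is essentially band-limited to frequencies of order $\ell^{3/2}$. Its derivatives are then controlled by the dissipated energy, up to powers of $\ell$. As a result, the nonconvex flow obeys the basic estimate of convex gradient flows during a time exponential in a power of $1/\lambda$ (Proposition~\ref{propConvex}). We obtain three results.

\begin{itemize}
\item For the network of~\cite{DE} and small sources of Gevrey order less than $3/2$, the final error is stretched exponentially small in $1/\lambda$ and in the width (Theorem~\ref{thmAccuracy}).
\item For tensor product neurons of almost any size and small cosine polynomial sources, the estimate can be iterated. The gradient curve then converges to a minimizer at a fixed $\lambda>0$ (Theorem~\ref{thmConvergence}).
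\item For the network of~\cite{DE} and the same Gevrey sources, the overfitting time with $n$ samples, in the worst case over $\lambda$ and the source, is $\exp(n^{2/(5d)+o(1)})$ (Theorems~\ref{thmSamples} and~\ref{thmOverfit}). Counting the resolved frequencies would suggest the exponent $2/(3d)$. The smaller exponent comes from the corners of the cube.
\end{itemize}

We do not settle the convergence question of~\cite{DE} in full. Our accuracy results need $\lambda$ to be small, and for the original network we do not prove that the limiting error is exactly zero.

Section~\ref{secPrelim} gives the setting and the statements. Section~\ref{secCurve} studies the gradient curve, and Section~\ref{secSampling} treats sampling and rough sources. Two facts about the Fourier transform of the activation are proved in Appendix~\ref{appendix}.

\medskip
\underline{\textbf{Notation}}: The letters $c,C$ denote positive constants that may change from line to line. They may depend on the dimension, the activation and the source $f$, but not on $\lambda,\ell,m,n,\delta$ or time. We set $\mm(r):=(2+r)^{2/3}\log(2+r)$.

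\section{Preliminaries}\label{secPrelim}

\subsection{Problem setting}

Let $\Omega=[0,1]^d$, $d\ge1$, and let $f$ be continuous with zero mean. We denote by $u^\star$ the zero mean solution of
\[
-\Delta u^\star=f\ \text{ in }\Omega,\qquad \partial_nu^\star=0\ \text{ on }\partial\Omega .
\]
We use on $H^1(\Omega)$ the equivalent norm $\|u\|^2:=\int_\Omega|\nabla u|^2+(\int_\Omega u)^2$. The Ritz energy is
\[
\E_f(u):=\int_\Omega\Big(\frac{|\nabla u|^2}2-fu\Big)+\frac12\Big(\int_\Omega u\Big)^2=\frac12\|u-u^\star\|^2-\frac12\|u^\star\|^2 .
\]
Given independent uniform points $x_1,\dots,x_n\in\Omega$, we write $\Pn u:=\frac1n\sum_iu(x_i)$ and
\[
\E^n_f(u):=\Pn\Big(\frac{|\nabla u|^2}2-fu\Big)+\frac12(\Pn u)^2 .
\]
Both energies are convex on $C^1(\Omega)$. We have $\E_{\lambda f}(\lambda u)=\lambda^2\E_f(u)$, and likewise for $\E^n$.

\subsection{Activation function}

Fix $\tau>1$. Let $\rho$ be the probability density proportional to $\exp(-\frac12\tan^2\frac{\pi y}2)$ on $(-1,1)$, and let $\sigma_\tau$ be the convolution of $\max(y,0)$ with $\tau\rho(\tau\cdot)$. The activation of~\cite{DE} is
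\[
\sigma(y):=\sigma_\tau(y+1)-\sigma_\tau(2y)+\sigma_\tau(y-1).
\]
It is even, nonnegative and supported in $[-1-1/\tau,1+1/\tau]$. It is of Gevrey order $3/2$, which means that
\begin{equation}\label{eqGevrey}
\|\sigma^{(j)}\|_\infty\le C^{j+1}(j!)^{3/2}\qquad(j\ge0).
\end{equation}
Indeed, let $r=1-|y|>0$. On a complex disc of center $y$ and radius $cr$, the function $\rho$ is holomorphic and bounded by $Ce^{-c/r^2}$. Cauchy's inequality gives $|\rho^{(j)}(y)|\le Cj!(cr)^{-j}e^{-c/r^2}$, and maximizing over $r$ gives~\eqref{eqGevrey}.

\subsection{Source terms}

Let $\phi_k(x):=\prod_j\cos(\pi k_jx_j)$ for $k\in\N^d$, and write $f=\sum_{k\ne0}\hat f(k)\phi_k$. We call $f$ a Barron source if $\sum_k|\hat f(k)|<\infty$. Most of our results need more.

\begin{hypothesis}\label{hyp}
There is $\gamma>2/3$ such that $|\hat f(k)|\le Ce^{-|k|^\gamma}$ for all $k$.
\end{hypothesis}

This covers all cosine polynomials, hence all the sources tested in~\cite{DE}. General Barron sources are discussed in Section~\ref{secFrequency}.

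\subsection{Two-layer neural networks of finite or infinite width}

Let $B:=\sqrt d+2$, $M:=S^{d-1}\times[-B,B]$, and $\varphi_\omega(x):=\sigma(w\cdot x+b)$ for $\omega=(w,b)\in M$. The function $\varphi_\omega$ vanishes on $\Omega$ when $b$ is close to $\pm B$. We may therefore glue the two ends and regard $M$ as a closed manifold, isometrically embedded in $\R^{d+2}$. Let $\nu$ be the uniform probability measure on $M$, and set
\[
K\psi:=\int_M\psi(\omega)\varphi_\omega\,d\nu(\omega).
\]

Neurons carry a label $s\in M$ with law $\nu_0$ and parameters $\theta_t(s)=(c_t(s),a_t(s),\omega_t(s))$. The network is
\[
u_t:=\int_M\big(c_t+a_t\varphi_{\omega_t}\big)\,d\nu_0 .
\]
For $\F=\E_{\lambda f}$ or $\F=\E^n_{\lambda f}$, let $g_t(\omega):=-d\F|_{u_t}(\varphi_\omega)$. Training is the system
\begin{equation}\label{eqFlow}
\dot c_t=-d\F|_{u_t}(1),\qquad \dot a_t=g_t(\omega_t),\qquad \dot\omega_t=a_t\nabla g_t(\omega_t),\qquad \theta_0(s)=(0,0,s).
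\end{equation}
The law $\mu(t)$ of $\theta_t$ is the gradient curve of~\cite{DE}. The approximation of $u^\star$ is
\[
v_t:=u_t/\lambda .
\]
\emph{Infinite width} means $\nu_0=\nu$, in which case $\mu(0)$ satisfies the support hypothesis of~\cite{DE}. \emph{Width $m$} means that $\nu_0$ is the empirical measure of $m$ independent points with law $\nu$.

We have $\frac d{dt}\F(u_t)=-\|\dot\theta_t\|^2_{L^2(\nu_0)}$. Let $Y$ be the $L^2(\nu_0)$ norm of $(c_t,a_t)$. Since $\F(u)\ge-\lambda\|f\|_\infty\|u\|_\infty$, we get $Y^2\le-t\F(u_t)\le Ct\lambda\|f\|_\infty Y$. Hence
\begin{equation}\label{eqGrowth}
\|(c_t,a_t)\|_{L^2(\nu_0)}\le C\lambda\|f\|_\infty t ,
\end{equation}
with $C$ independent of $f$. In particular, $g_t$ is bounded in $C^2$ on bounded time intervals, and~\eqref{eqFlow} has a unique global solution.

\subsection{Main results}

Throughout the paper, $\kappa:=(3d+14)/4$.

\subsubsection{Accuracy}

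\begin{theorem}\label{thmAccuracy}
Assume Hypothesis~\ref{hyp} and let $\F=\E_{\lambda f}$. There are $c,C>0$ such that, if $\ell\ge C$ and $0<\lambda\le c\ell^{-\kappa}$, the network of infinite width satisfies
\[
\forall t>0,\qquad \|v_t-u^\star\|\le C\big(t^{-1/2}+e^{-\ell/2}\big).
\]
For $\delta\in(0,1)$, the same bound holds with probability at least $1-\delta$ at any width $m\ge C\ell^{3d/2}\log(\ell/\delta)$.
\end{theorem}

\begin{remark}
At infinite width, the limiting error is thus at most $C\exp(-c\lambda^{-1/\kappa})$. For $\lambda=m^{-1/2}$, system~\eqref{eqFlow} is the Euclidean gradient flow of $\E_f$ for the network $m^{-1/2}\sum_i(c_i+a_i\varphi_{\omega_i})$. With this common normalization and $m$ large, the source needs no rescaling, and the limiting error is at most $C\exp(-cm^{2/(3d+14)})$ with probability at least $1-1/m$.
\end{remark}

\subsubsection{Convergence}

For the next statement only, we change the neurons. Given $h>0$, let $M:=(\R/2\Z)^d$ with its uniform probability measure $\nu$, and
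\begin{equation}\label{eqTensor}
\varphi_\omega(x):=\prod_{j=1}^d\ \sum_{i\in\Z}\sum_\pm\sigma\Big(\frac{\pm x_j-\omega_j+2i}h\Big).
\end{equation}
This is a hat with trainable center $\omega$, reflected in the faces of the cube. The variable $c_t$ is omitted, and~\eqref{eqFlow} is otherwise unchanged.

\begin{theorem}\label{thmConvergence}
For almost every $h>0$ and every cosine polynomial $f$ with zero mean, there are $\lambda_0,C>0$ with the following property. For $0<\lambda\le\lambda_0$, the gradient curve of $\E_{\lambda f}$ with neurons~\eqref{eqTensor} and infinite width converges in $W_2$ to a global minimizer. Moreover, $\|v_t-u^\star\|\le Ct^{-1/2}$ for all $t>0$.
\end{theorem}

\subsubsection{Sampling}

We return to the network of~\cite{DE} and take $\F=\E^n_{\lambda f}$.

\begin{theorem}\label{thmSamples}
Assume Hypothesis~\ref{hyp}. There are $c,C>0$ such that the following holds. Let $\delta\in(0,1)$, $\ell\ge\max(2,\log n)$ and $n\ge C\delta^{-1}\ell^{5d/2}\log\ell$. Set $\eta^2:=\ell^{3d/2}/(\delta n)$.
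\begin{itemize}
\item[(i)] With probability at least $1-\delta$, for every $\lambda>0$ and every $\nu_0$,
\[
\|v_t-u^\star\|\le C\big(\|v_{t'}-u^\star\|+\eta\big)\qquad\text{for all }0\le t'\le t\le e^\ell .
\]
\item[(ii)] Suppose that $\lambda\le c(\log n)^{-\kappa}$, and that the width is infinite or at least $C(\log n)^{3d/2}\log(\delta^{-1}\log n)$. With probability at least $1-2\delta$,
\[
\|v_t-u^\star\|\le C\big(t^{-1/2}+\eta\big)\qquad\text{for all }0<t\le e^\ell .
\]
\end{itemize}
\end{theorem}

For fixed $\delta$, part (ii) gives the error $O(n^{-1/2}(\log n)^{3d/4})$ at time $n$. The error stays $o(1)$ until time $\exp(c(n/\log n)^{2/(5d)})$. The exponent in this time cannot be improved.

\begin{theorem}\label{thmOverfit}
Assume Hypothesis~\ref{hyp} and $f(0)\neq0$. Let $0<\varepsilon<1/(5d)$, $T_n:=\exp(n^{2/(5d)+\varepsilon})$ and $0<\lambda=\lambda_n\le1/T_n$. At infinite width, $\|v_{T_n}-u^\star\|\ge n$ with probability tending to one as $n\to\infty$.
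\end{theorem}

\section{Gradient curve}\label{secCurve}

\subsection{Spectral localization and representation}

Let $V_N$ be the span of the eigenfunctions of $-\Delta_M$ with eigenvalue at most $N^2$, and let $\Pi_N$ be the orthogonal projection on $V_N$. The next lemma holds for both kinds of neurons.

\begin{lemma}\label{lemLocal}
For $i\ge0$, $N\ge1$ and $p\in V_N$,
\begin{equation}\label{eqBernstein}
\|p\|_{C^i(M)}\le C_iN^{i+d/2}\|p\|_{L^2(\nu)} .
\end{equation}
There is $C_\ast$ such that, for $\ell\ge1$ and $N=N(\ell):=C_\ast\ell^{3/2}$,
\begin{equation}\label{eqTail}
\|(1-\Pi_N)\partial_x^\alpha\varphi_{\cdot}(x)\|_{C^i(M)}\le C_ie^{-2\ell}\qquad(x\in\Omega,\ |\alpha|\le1).
\end{equation}
\end{lemma}

\begin{proof}
The first bound is the Gagliardo--Nirenberg inequality on the $d$-dimensional manifold $M$, combined with $\|p\|_{H^j}\le C_jN^j\|p\|_{L^2}$.

Gevrey classes are preserved by analytic changes of variables, and $\Delta_M$ has analytic coefficients. So~\eqref{eqGevrey} gives $\|\Delta_M^j\partial_x^\alpha\varphi_\cdot(x)\|_{L^2}\le C^{j+1}((2j)!)^{3/2}$. The $L^2$ norm of the tail is at most $N^{-2j}$ times this quantity. Optimizing over $j$ bounds it by $Ce^{-cN^{2/3}}$. Applying~\eqref{eqBernstein} to dyadic blocks of the tail gives~\eqref{eqTail}.
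\end{proof}

We use the following consequence of the matrix Chernoff inequality.

\begin{lemma}[\cite{CDL}, Theorem 1]\label{lemCDL}
Let $X$ be a finite-dimensional space of functions on a probability space, with $\|p\|_\infty^2\le\Lambda\|p\|_{L^2}^2$ on $X$. Draw $m$ independent points. With probability at least $1-2\Lambda e^{-m/(10\Lambda)}$, the empirical mean of $p^2$ lies between $\frac12\|p\|_{L^2}^2$ and $\frac32\|p\|_{L^2}^2$ for all $p\in X$.
\end{lemma}

The next lemma concerns the ridge neurons and is proved in Appendix~\ref{appendix}.

\begin{lemma}\label{lemRepresentation}
Let $U(x)=\int_{\R^d}e^{i\xi\cdot x}\tilde U(\xi)\,d\xi$ be real, with $\tilde U$ continuous. Then $U=K\psi$ on $\Omega$ for some real $\psi$ with
\[
\|\psi\|_\infty\le C\sup_\xi|\tilde U(\xi)|e^{C\mm(|\xi|)},
\]
provided the right-hand side is finite.
\end{lemma}

\begin{corollary}\label{corRepresentation}
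We have $\phi_k=K\psi_k$ with $\|\psi_k\|_\infty\le e^{C\mm(|k|)}$. Under Hypothesis~\ref{hyp}, $u^\star=K\psi^\star$ with $\psi^\star$ bounded.
\end{corollary}

\begin{proof}
Take a compactly supported Gevrey function $\chi$, equal to one on $\Omega$, whose Fourier transform is $O(e^{-|\xi|^{3/4}})$. The Fourier transform of $\chi\phi_k$ is bounded by $C\exp(-(|\xi|-\pi|k|)_+^{3/4})$, and Lemma~\ref{lemRepresentation} applies. Then set $\psi^\star:=\sum_k\hat f(k)\psi_k/(\pi|k|)^2$.
\end{proof}

\subsection{A convex estimate over exponentially long times}

The next proposition is the main tool. It holds for both kinds of neurons, and it allows a general initial state so that it can be iterated. Comparing with a fixed reference parameter is classical, and is used for networks in~\cite{JT}. The gain comes from Step 3 of the proof.

\begin{proposition}\label{propConvex}
There are $c,C>0$ with the following property. Let $\F=\E_{\lambda f}$ or $\E^n_{\lambda f}$ with $\|\lambda f\|_\infty\le1$. Let $\ell\ge C$ and $N=N(\ell)$. Let $\theta_t$ solve the differential equations~\eqref{eqFlow} from a state such that $c_0=0$, $|a_0|\le1$ and
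\begin{equation}\label{eqNorming}
\forall p\in V_N,\qquad \int p(\omega_0)^2\,d\nu_0\ge\frac12\|p\|^2_{L^2(\nu)} .
\end{equation}
Let $\bar u:=u_0+\int\psi\,\varphi_{\omega_0}\,d\nu_0$, where $W:=\|\psi\|_{L^2(\nu_0)}\le c\ell^{-\kappa}$. Then
\begin{equation}\label{eqOracle}
\forall t>0,\qquad \F(u_t)\le\F(\bar u)+\frac{CW^2}{\min(t,e^\ell)} .
\end{equation}
If $\bar u$ minimizes $\F$, then also
\begin{equation}\label{eqLength}
\int_0^{e^\ell}\|g_t\|_{C^i}\,dt\le C_iN^{i+d/2}\big(W\sqrt\ell+e^{-\ell}\big)\qquad(i\ge0).
\end{equation}
\end{proposition}

\begin{proof}
Set $\bar\theta:=(0,\bar a,\omega_0)$ with $\bar a:=a_0+\psi$. Let $D(t):=\|\theta_t-\bar\theta\|_{L^2(\nu_0)}$ and $E(t):=\F(u_t)-\F(\bar u)$. The function $E$ is nonincreasing, so we may assume $E(0)\ge0$. Let $T\le e^\ell$ be the largest time such that
\[
E(T)\ge0\qquad\text{and}\qquad\int_0^T\|g_t\|_{C^2}\,dt\le1 .
\]
On $[0,T]$ we have $|a_t|\le2$.

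\emph{Step 1: distance.} Let $V_t(\theta):=-d\F|_{u_t}(c+a\varphi_\omega)$ for $\theta=(c,a,\omega)$. A direct computation gives
\begin{align*}
(\theta_t-\bar\theta)\cdot\dot\theta_t={}&V_t(\theta_t)-V_t(\bar\theta)+(a_t-\bar a)\big(g_t(\omega_t)-g_t(\omega_0)\big)\\
&+a_t\big[g_t(\omega_0)-g_t(\omega_t)-\nabla g_t(\omega_t)\cdot(\omega_0-\omega_t)\big].
\end{align*}
The last two terms are bounded by $C\|g_t\|_{C^2}|\theta_t-\bar\theta|^2$. The integral of $V_t(\theta_t)-V_t(\bar\theta)$ is $d\F|_{u_t}(\bar u-u_t)$, which is at most $-E(t)$ by convexity. Thus $\frac d{dt}D^2\le-2E+C\|g_t\|_{C^2}D^2$, and Gr\"onwall's lemma gives
\begin{equation}\label{eqEVI}
D(t)^2+\int_0^tE\le CW^2\qquad(t\le T).
\end{equation}
In particular, $u_t$ is bounded in $C^1(\Omega)$ on $[0,T]$, so $|\dot\theta_t|\le C$. Moreover, $g_t$ is an integral of the functions $\partial_x^\alpha\varphi_\cdot(x)$, $|\alpha|\le1$, against measures of bounded mass. By~\eqref{eqTail},
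\begin{equation}\label{eqTailg}
\|(1-\Pi_N)g_t\|_{C^i}\le C_ie^{-2\ell} .
\end{equation}

\emph{Step 2: length.} Integrating by parts and using $E(T)\ge0$, we find
\[
\int_0^Tt\,\|\dot\theta_t\|_{L^2(\nu_0)}^2\,dt=\int_0^TE-TE(T)\le CW^2 .
\]
We use $|\dot\theta_t|\le C$ for $t\le e^{-\ell}$, and the Cauchy--Schwarz inequality for $e^{-\ell}\le t\le T$. This gives
\begin{equation}\label{eqPath}
\int_0^T\|\dot\theta_t\|_{L^2(\nu_0)}\,dt\le C\big(W\sqrt\ell+e^{-\ell}\big).
\end{equation}

\emph{Step 3: dissipation controls the whole potential.} Let $p:=\Pi_Ng_t$. By~\eqref{eqNorming} and~\eqref{eqBernstein},
\[
2^{-1/2}\|p\|_{L^2(\nu)}\le\|p(\omega_0)\|_{L^2(\nu_0)}\le\|p(\omega_t)\|_{L^2(\nu_0)}+CN^{1+d/2}D(t)\|p\|_{L^2(\nu)} .
\]
Since $D(t)\le Cc\ell^{-\kappa}$, the last term is absorbed for $c$ small. Since $g_t(\omega_t)=\dot a_t$, we deduce from~\eqref{eqBernstein} and~\eqref{eqTailg} that
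\[
\|g_t\|_{C^i}\le C_iN^{i+d/2}\big(\|\dot\theta_t\|_{L^2(\nu_0)}+e^{-2\ell}\big).
\]
With~\eqref{eqPath}, this proves~\eqref{eqLength} with $T$ as upper limit of the integral.

\emph{Step 4: conclusion.} We have $N^{2+d/2}\sqrt\ell=C\ell^\kappa$. Hence $\int_0^T\|g_t\|_{C^2}\,dt\le1/2$ for $c$ small and $\ell$ large. It follows that $T=e^\ell$ or $E(T)=0$, and that $T=e^\ell$ when $\bar u$ is a minimizer. By~\eqref{eqEVI}, $tE(t)\le CW^2$ on $[0,T]$. In both cases~\eqref{eqOracle} follows from the monotonicity of $E$.
\end{proof}

\subsection{Proof of Theorem~\ref{thmAccuracy}}\label{secProofAccuracy}

At infinite width, apply Proposition~\ref{propConvex} with $\psi=\lambda\psi^\star$. Then $\bar u=\lambda u^\star$, and dividing~\eqref{eqOracle} by $\lambda^2$ gives the result.

At width $m$, Lemma~\ref{lemCDL} and~\eqref{eqBernstein} show that~\eqref{eqNorming} holds with probability at least $1-\delta$. On this event, the linear form $p\mapsto\int p\psi^\star\,d\nu$ on $V_N$ has norm at most $C$ with respect to $L^2(\nu_0)$. It is therefore represented by some $\psi_m$ with $\|\psi_m\|_{L^2(\nu_0)}\le C$. By~\eqref{eqTail},
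\begin{equation}\label{eqQuadrature}
\Big\|\int\psi_m(s)\varphi_s\,d\nu_0(s)-u^\star\Big\|_{C^1(\Omega)}\le Ce^{-2\ell}.
\end{equation}
Proposition~\ref{propConvex} with $\psi=\lambda\psi_m$ concludes the proof. \qed

\subsection{Convergence of the measure: proof of Theorem~\ref{thmConvergence}}

In this subsection the neurons are given by~\eqref{eqTensor}, and constants may depend on $h$. All functions on $M$ are even in each variable, a symmetry that the flow preserves.

We restart Proposition~\ref{propConvex} on longer and longer intervals. On each interval the distance to an exact representation is essentially squared. This compensates the powers of $\ell$ that are lost, as in a Nash--Moser iteration~\cite{Moser}.

\subsubsection{Eulerian formulation}

Let $\hat\sigma(\zeta):=\int\sigma(y)e^{-i\zeta y}\,dy$. The following lemma is proved in Appendix~\ref{appendix}.

\begin{lemma}\label{lemDivisors}
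For almost every $h>0$, there is $C$ such that $|\hat\sigma(\pi hj)|\ge e^{-C(2+j)\log(2+j)}$ for all $j\in\N$.
\end{lemma}

Fix such an $h$. The Poisson summation formula gives $\varphi_\omega(x)=\sum_k\hat\varphi_k\phi_k(\omega)\phi_k(x)$, with $|\hat\varphi_k|$ comparable to $\prod_j|\hat\sigma(\pi hk_j)|$. Hence $u^\star=K\psi^\star$ for a cosine polynomial $\psi^\star$. Let $\K:=K^*K$, where the adjoint is taken for the norm $\|\cdot\|$. This operator is smoothing, positive and diagonal in the basis $(\phi_k)$. Lemma~\ref{lemDivisors} gives
\begin{equation}\label{eqInverse}
\|\K^{-1}\Pi_R\|_{L^2\to L^2}\le e^{CR\log R}\qquad(R\ge2).
\end{equation}

Suppose that $\omega_t$ is a diffeomorphism of $M$. Let $\beta_t$ be the density of $\omega_t\#\nu$, and set
\[
A_t:=a_t\circ\omega_t^{-1},\qquad \psi_t:=\lambda\psi^\star-\beta_tA_t .
\]
Then $\lambda u^\star-u_t=K\psi_t$ and $g_t=\K\psi_t$. Differentiating $\int a_t\zeta(\omega_t)\,d\nu$ for a test function $\zeta$ gives
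\begin{equation}\label{eqEuler}
\partial_t\psi_t=-L_t\K\psi_t,\qquad L_tg:=\beta_tg-\dive(\beta_tA_t^2\nabla g).
\end{equation}

\subsubsection{The iteration}

Fix an integer $q\ge\frac74\big(\frac32(4+\frac d2)+\frac12\big)$, and set $p:=8q+20$ and $r:=16p+13$. Let $\ell_0$ be large; the constants below do not depend on it. Define $t_0:=0$ and
\[
\ell_{k+1}:=\ell_k^{7/4},\qquad N_k:=N(\ell_k),\qquad t_{k+1}:=t_k+e^{\ell_{k+1}},\qquad \epsilon_k:=\sum_{j<k}\ell_j^{-1}\le\frac2{\ell_0}.
\]
We prove by induction that
\begin{align}
\int_0^{t_k}\|g_t\|_{C^{i+1}}\,dt&\le\epsilon_kN_k^{(i-3)_+}\qquad(0\le i\le r+2),\label{eqA}\\
\|\psi_{t_k}\|_{L^2}&\le\ell_k^{-p}.\label{eqB}
\end{align}
For $k=0$, this holds as soon as $\lambda\|\psi^\star\|_{L^2}\le\ell_0^{-p}$. Assume it holds at rank $k$.

\emph{Step 1: regularity of the state.} On $\{|a|\le1\}$, the derivatives of order $i$ of the field $(g_t,a\nabla g_t)$ are bounded by $C\|g_t\|_{C^{i+1}}$. We differentiate~\eqref{eqFlow} with respect to the label and use~\eqref{eqA} and Gr\"onwall's lemma. For $t\le t_k$, this gives
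\[
\|(a_t,\omega_t-\mathrm{id})\|_{C^3}\le C/\ell_0,\qquad \|(a_t,\omega_t-\mathrm{id})\|_{C^j}\le CN_k^{(j-3)_+}\quad(j\le r+2).
\]
The second bound follows by induction on $j$ from Fa\`a di Bruno's formula. Indeed, $(i-3)_++\sum_{l=1}^i(j_l-3)_+\le(j-3)_+$ whenever $j_1,\dots,j_i\ge1$ add up to $j$.

The map $\omega_t$ is thus a diffeomorphism, and its inverse satisfies the same bounds. To see this, note that $D^j\omega_t^{-1}$ is a sum of products of bounded factors and of derivatives $D^{j_l}\omega_t$ with $j_l\ge2$ and $\sum(j_l-1)=j-1$. Consequently,
\begin{equation}\label{eqState}
\|\beta_t-1\|_{C^2}+\|A_t\|_{C^2}\le C/\ell_0,\qquad \|(\beta_t,A_t,\psi_t)\|_{C^j}\le CN_k^{(j-2)_+}\quad(j\le r+1).
\end{equation}

\emph{Step 2: the next interval.} Apply Proposition~\ref{propConvex} from time $t_k$, with $\ell=\ell_{k+1}$ and $\psi=(\psi_{t_k}/\beta_{t_k})\circ\omega_{t_k}$. Condition~\eqref{eqNorming} holds because $\beta_{t_k}\ge1/2$. We have $\bar u=\lambda u^\star$ and $W\le2\ell_k^{-p}\le c\ell_{k+1}^{-\kappa}$. By~\eqref{eqLength} and the choice of $q$,
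\begin{equation}\label{eqStage}
\int_{t_k}^{t_{k+1}}\|g_t\|_{C^{i+1}}\,dt\le C\ell_k^{q-p}N_{k+1}^{i-3}\qquad(0\le i\le r+2).
\end{equation}
This proves~\eqref{eqA} at rank $k+1$. Step 1 used only~\eqref{eqA}, so~\eqref{eqState} holds at rank $k+1$ as well.

\emph{Step 3: a degenerate elliptic estimate.} Let $L$ be the Friedrichs extension of $L_{t_k}$, so that $L\ge1/2$. Let $z:=L^{-1}\psi_{t_k}$. We claim that
\begin{equation}\label{eqElliptic}
\|z\|_{H^r}\le CN_k^r .
\end{equation}
We follow the energy method of~\cite{KN}. It suffices to prove an a priori estimate that is unaffected by adding a small positive constant to $G:=\beta_{t_k}A_{t_k}^2$, and then to let that constant tend to zero. By~\eqref{eqState},
\[
|\nabla G|\le C\sqrt G/\ell_0,\qquad |D^2G|\le C/\ell_0,\qquad |D^iG|\le CN_k^{i-2}\quad(3\le i\le r+1).
\]
Apply $\partial^\alpha$, $|\alpha|=j\le r$, to the equation $Lz=\psi_{t_k}$ and test with $\partial^\alpha z$. The principal term is at least $\frac12\|\partial^\alpha z\|_{L^2}^2+\|\sqrt G\nabla\partial^\alpha z\|_{L^2}^2$. There are three kinds of commutator terms.
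\begin{itemize}
\item Terms with one derivative on $G$ are bounded by $C\ell_0^{-1}\|z\|_{H^j}\|\sqrt G\nabla\partial^\alpha z\|_{L^2}$.
\item Terms with more derivatives on $G$ become, after one integration by parts, integrals of $D^iG\,D^{j+2-i}z\,\partial^\alpha z$ with $2\le i\le j+1$.
\item Terms with derivatives on $\beta_{t_k}$ are integrals of $D^i\beta_{t_k}\,D^{j-i}z\,\partial^\alpha z$ with $1\le i\le j$.
\end{itemize}
After summing over $\alpha$, the first kind and the case $i=2$ of the second kind are absorbed for $\ell_0$ large. We are left with
\[
\|z\|_{H^j}\le C\|\psi_{t_k}\|_{H^j}+C\sum_{i<j}N_k^{j-i}\|z\|_{H^i},
\]
and~\eqref{eqElliptic} follows by induction on $j$.

\emph{Step 4: linear decay.} Consider the Hilbert norm $\|\psi\|_-^2:=\langle\psi,L^{-1}\psi\rangle_{L^2}$. It satisfies
\[
c\|\psi\|_{H^{-1}}\le\|\psi\|_-\le C\|\psi\|_{L^2},\qquad \|Lg\|_-\le C\|g\|_{H^1}.
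\]
For this norm, $L\K$ is bounded, symmetric and nonnegative. So $S_t:=e^{-tL\K}$ is a contraction, and $S_tL\K$ has norm at most $1/t$. Let $R:=\ell_k^{13/8}$ and $T:=t_{k+1}-t_k=\exp(\ell_k^{7/4})$. We split
\[
\psi_{t_k}=L(1-\Pi_R)z+L\K\,(\K^{-1}\Pi_Rz).
\]
By~\eqref{eqInverse} and~\eqref{eqElliptic},
\[
\|S_T\psi_{t_k}\|_-\le CN_k^r\big(R^{1-r}+e^{CR\log R}/T\big)\le C\ell_k^{(13-r)/8}=C\ell_k^{-2p}.
\]

\emph{Step 5: the quadratic error.} We have $\partial_t\beta_t=-\dive(\beta_tA_t\nabla g_t)$ and $\partial_tA_t=g_t-A_t\nabla g_t\cdot\nabla A_t$. By~\eqref{eqState}, both have $C^1$ norm at most $C\|g_t\|_{C^3}$. With~\eqref{eqStage}, we obtain
\[
\int_{t_k}^{t_{k+1}}\|(L_t-L)g_t\|_{L^2}\,dt\le C\Big(\int_{t_k}^{t_{k+1}}\|g_t\|_{C^3}\,dt\Big)^2\le C\ell_k^{2q-2p}.
\]
Duhamel's formula for~\eqref{eqEuler} and Step 4 give $\|\psi_{t_{k+1}}\|_{H^{-1}}\le C\ell_k^{2q-2p}$. We interpolate with the bound $\|\psi_{t_{k+1}}\|_{H^r}\le CN_{k+1}^r$:
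\[
\|\psi_{t_{k+1}}\|_{L^2}\le C\ell_k^{(2q-2p)r/(r+1)}N_{k+1}\le C\ell_k^{2q-2p+4}=C\ell_k^{-1}\ell_{k+1}^{-p}.
\]
For $\ell_0$ large, this is~\eqref{eqB} at rank $k+1$. The induction is complete.

\medskip
By~\eqref{eqA}, $\int_0^\infty\|g_t\|_{C^4}\,dt\le1$. Hence $\theta_t$ converges uniformly, and $\mu(t)$ converges in $W_2$. By~\eqref{eqB}, the limit represents $\lambda u^\star$. Finally, the proof of~\eqref{eqEVI} with $\psi=\lambda\psi^\star$ now applies for all times, which gives $\|v_t-u^\star\|^2\le C/t$. \qed

\section{Sampling and frequency}\label{secSampling}

We return to the ridge neurons. Define the Gevrey norm
\[
[v]:=\sup_\alpha\frac{\|\partial^\alpha v\|_{L^\infty(\Omega)}}{A^{|\alpha|}(|\alpha|!)^{3/2}},
\]
where the constant $A$ is so large that $\sup_\omega[\varphi_\omega]<\infty$ and, under Hypothesis~\ref{hyp}, $[u^\star]<\infty$. By~\eqref{eqGrowth}, for every $\lambda$ and $\nu_0$,
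\begin{equation}\label{eqGevreyGrowth}
[v_t]\le C\|f\|_\infty t .
\end{equation}
Slow growth of the weights was used in a similar way in~\cite{WE}.

\subsection{The effect of sampling}

Divide $\Omega$ into equal cubes of side comparable to $c\ell^{-1/2}$. Let $X$ be the space of piecewise polynomials of degree at most $\lceil4\ell\rceil$, with no continuity condition. Expanding in Legendre polynomials on each cube gives
\begin{equation}\label{eqNikolskii}
\dim X\le C\ell^{3d/2},\qquad \|p\|_\infty^2\le C\ell^{5d/2}\|p\|_{L^2}^2\quad(p\in X).
\end{equation}
The Taylor remainder of order $j=\lceil4\ell\rceil+1$, for $v$ or one of its first derivatives, is at most $C^j(j!)^{1/2}(c\ell^{-1/2})^j[v]$. So for $c$ small,
\begin{equation}\label{eqTaylor}
\inf_{p\in X}\|\partial^\alpha v-p\|_\infty\le e^{-3\ell}[v]\qquad(|\alpha|\le1).
\end{equation}

\begin{lemma}\label{lemSampled}
Under the assumptions of Theorem~\ref{thmSamples}, with probability at least $1-\delta$, every $v$ with $[v]\le e^{2\ell}$ satisfies
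\[
c\|v\|^2-C\eta^2\le\E^n_f(u^\star+v)-\E^n_f(u^\star)\le C\|v\|^2+C\eta^2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lemCDL} and~\eqref{eqNikolskii}, the empirical and exact $L^2$ norms are comparable on $X$ with probability at least $1-\delta/2$.

Write $\mathbb D:=\Pn-\int_\Omega$. For bounded $F$ and an orthonormal basis $(p_i)$ of $X$, the expectation of $\sum_i(\mathbb D(Fp_i))^2$ is at most $\|F\|_\infty^2\dim X/n$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
|\mathbb D(Fp)|\le C\eta\|p\|_{L^2}\qquad\text{for all }p\in X,\ F\in\{1,f,u^\star,\partial_1u^\star,\dots,\partial_du^\star\}.
\]
In particular $|\Pn u^\star|\le C\eta$.

By~\eqref{eqTaylor}, the functions $v$ and $\partial_jv$ lie within $e^{-\ell}\le\eta^2$ of $X$ in the uniform norm. Both estimates therefore hold for these functions, up to errors $C\eta^2$. The weak form of the equation gives
\[
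\E^n_f(u^\star+v)-\E^n_f(u^\star)=\frac12\big(\Pn|\nabla v|^2+(\Pn v)^2\big)+\mathbb D(\nabla u^\star\cdot\nabla v-fv)+\Pn u^\star\,\Pn v .
\]
Recall that $\|v\|_{L^2}\le C\|v\|$, and that $\eta$ is small by the assumption on $n$. So the first term on the right lies between $c\|v\|^2-C\eta^4$ and $C\|v\|^2+C\eta^4$. The other two are bounded in absolute value by $C\eta\|v\|+C\eta^2$. Young's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmSamples}]
By~\eqref{eqGevreyGrowth}, Lemma~\ref{lemSampled} applies to $v_t-u^\star$ for all $t\le e^\ell$. Since $\E^n_f(v_t)$ is nonincreasing, (i) follows.

For (ii), apply Proposition~\ref{propConvex} to $\F=\E^n_{\lambda f}$, with $\log n$ in place of $\ell$ and with $\psi$ chosen as in Section~\ref{secProofAccuracy}. By~\eqref{eqQuadrature}, outside a further event of probability $\delta$,
\[
\E^n_f(v_t)-\E^n_f(u^\star)\le\frac C{n^2}+\frac C{\min(t,n)} .
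\]
The lower bound of Lemma~\ref{lemSampled} gives the result.
\end{proof}

\subsection{Overfitting: proof of Theorem~\ref{thmOverfit}}

We construct a function with a cheap representation that equals one at the sample closest to the origin, and is almost flat at all samples. Constants may now depend on $\varepsilon$. Set
\[
L:=n^{2/(5d)+\varepsilon/2},\qquad \Lambda:=L^{5/4}=n^{1/(2d)+5\varepsilon/8}.
\]

\emph{Step 1: the samples.} Let $x_\ast$ be the sample that minimizes $|x_i|_\infty$. The two smallest values of $n|x_i|_\infty^d$ converge in law to the first two points of a Poisson process. Hence, with probability tending to one,
\begin{equation}\label{eqGap}
|x_\ast|_\infty\le n^{-1/d}\log n,\qquad |x_i|_\infty^{1/2}-|x_\ast|_\infty^{1/2}\ge\frac{n^{-1/(2d)}}{\log n}\quad(x_i\ne x_\ast).
\end{equation}
With probability tending to one, we also have $|f(x_\ast)-\Pn f|\ge|f(0)|/2$, and every coordinate of every sample exceeds $n^{-2}$. We work on this event.

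\emph{Step 2: a peak at $x_\ast$.} Let $S(y):=(\sin y/y)^{2J}$, where $J$ is an integer to be fixed, and set
\[
U_0(x):=e^{-L^2x\cdot x}\prod_{j=1}^d\ \sum_\pm S\big(\Lambda(\pm\sqrt{x_j}-\sqrt{x_{\ast,j}})\big).
\]
Each sum is even in $\sqrt{x_j}$, so $U_0$ is entire. Since $L|x_\ast|\to0$ and $S\ge0$, we have $U_0(x_\ast)\ge1/2$. We also have $|\nabla U_0(x_\ast)|\le n^3$ for $n$ large.

At any other sample, consider the factor that corresponds to its largest coordinate. By~\eqref{eqGap}, the arguments of $S$ in this factor exceed $n^{\varepsilon/2}$ in absolute value. Thus $|U_0|+|\nabla U_0|\le C_Jn^{3-J\varepsilon}$ there. We fix $J>20/\varepsilon$ and define
\[
U(x):=\frac{U_0(x)}{U_0(x_\ast)}\Big(1-\frac{\nabla U_0(x_\ast)}{U_0(x_\ast)}\cdot(x-x_\ast)\Big).
\]
Then $U(x_\ast)=1$ and $\nabla U(x_\ast)=0$, while $|U|+|\nabla U|\le n^{-10}$ at the other samples. For the appropriate sign, $\bar v:=\pm n^3(U-\Pn U)$ therefore satisfies
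\begin{equation}\label{eqNegative}
\E^n_f(\bar v)\le-cn^2 .
\end{equation}

\emph{Step 3: the cost of the peak.} For complex $y$ we have $|S(y)|\le e^{2J|\operatorname{Im}y|}$. For $\varrho\ge0$, Young's inequality gives
\[
C\Lambda\sqrt\varrho=CL^{3/4}\sqrt{L\varrho}\le\tfrac14L^2\varrho^2+C'L .
\]
Consequently, for $x,y\in\R^d$,
\[
|U(x+iy)|\le\exp\big(CL+2L^2|y|^2-\tfrac12L^2|x|^2\big).
\]
Shifting the contour in the Fourier integral gives $|\tilde U(\xi)|\le\exp(CL-|\xi|^2/(8L^2))$. Moreover,
\[
\sup_{\varrho\ge0}\big(C\mm(\varrho)-\varrho^2/(8L^2)\big)\le CL\log^2L .
\]
The function $K1$ is a positive constant. So Lemma~\ref{lemRepresentation} gives $\bar v=K\bar\psi$ with $\|\bar\psi\|_\infty\le\exp(CL\log^2L)\le T_n^{1/4}$.

\emph{Step 4: conclusion.} Apply Proposition~\ref{propConvex} with $\ell=\log T_n$ and $\psi=\lambda\bar\psi$, so that $W\le T_n^{-3/4}$. By~\eqref{eqNegative},
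\[
-\|f\|_\infty\|v_{T_n}\|_\infty\le\E^n_f(v_{T_n})\le-cn^2+CT_n^{-1/2}.
\]
On the other hand, \eqref{eqGevreyGrowth}, \eqref{eqNikolskii} and~\eqref{eqTaylor} give $\|v_{T_n}\|_\infty\le C\ell^{5d/4}\|v_{T_n}\|+1$. Since $\ell^{5d/4}\le n^{3/4}$, we conclude that $\|v_{T_n}\|\ge cn^{5/4}$. \qed

\subsection{The effect of frequency}\label{secFrequency}

For general Barron sources the rate is only logarithmic in time. Hypothesis~\ref{hyp} therefore cannot be replaced by the Barron condition in Theorem~\ref{thmAccuracy}. A similar limitation of smooth kernels is discussed in~\cite{Belkin}.

\begin{proposition}
Let $\F=\E_{\lambda f}$ and let $T$ be large. The constants below depend only on $d$ and $\tau$.
\begin{itemize}
\item[(i)] If $\sum_k|\hat f(k)|\le1$, $\lambda\le1/T$ and the width is infinite, then $\|v_T-u^\star\|\le C(\log\log T/\log T)^{3/2}$.
\item[(ii)] There is $j\ge1$, depending on $T$, such that for $f=\cos(\pi jx_1)$ we have $\|v_T-u^\star\|\ge c(\log T)^{-3/2}$ for every $\lambda$ and $\nu_0$.
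\end{itemize}
\end{proposition}

\begin{proof}
For (i), truncate $u^\star$ to the modes $|k|\le R:=c(\log T/\log\log T)^{3/2}$. The error in $H^1$ is at most $C/R$. By Corollary~\ref{corRepresentation}, the truncation equals $K\psi$ with $\|\psi\|_\infty\le T^{1/4}$. Apply Proposition~\ref{propConvex} to $\lambda\psi$ with $\ell=\log T$.

For (ii), let $\zeta(x):=\rho(2x_1-1)\sin(\pi jx_1)$. Then $|\int_\Omega\zeta\,\partial_1u^\star|\ge c/j$. Repeated integration by parts and~\eqref{eqGevreyGrowth} give $|\int_\Omega\zeta\,\partial_1v_T|\le CTe^{-cj^{2/3}}$. Take $j=\lceil C(\log T)^{3/2}\rceil$.
\end{proof}

\section{Conclusion}

For sources satisfying Hypothesis~\ref{hyp}, the scheme of~\cite{DE} reaches any accuracy $\varepsilon$ from its uniform initialization, after a rescaling by a power of $\log(1/\varepsilon)$ and with a width of the same kind. With $n$ samples, it needs no constraint on the weights until time $\exp(n^{2/(5d)-o(1)})$. For tensor product neurons of almost any size and small cosine polynomial sources, the convergence assumed in~\cite{CB,DE} does take place.

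Several questions remain open. Our accuracy results do not cover large $\lambda$, and the overfitting example uses a very small $\lambda$. The iteration behind Theorem~\ref{thmConvergence} relies on~\eqref{eqInverse}, which fails for ridge neurons because their representation is redundant. Finally, $\kappa$ and all constants depend on $d$, so these results do not remove the curse of dimension.

\appendix
\section{Lower bounds for the Fourier transform of the activation}\label{appendix}

We use Cartan's minimum modulus theorem~\cite[Lecture 11]{Levin} in the following form. Let $\mathcal O$ be an open disc or half-plane, let $z_0\in\mathcal O$, and let $Q\subset\mathcal O$ be compact. Suppose that $F$ is holomorphic with $|F|\le1$ on $\mathcal O$, and that $|F(z_0)|\ge e^{-H}$. Then for $0<\epsilon<1$,
\begin{equation}\label{eqCartan}
\log|F|\ge-CH\log(2/\epsilon)
\end{equation}
on $Q$, outside a union of discs whose radii add up to at most $\epsilon$. Here $C$ depends only on $\mathcal O,z_0,Q$.

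The function $\hat\sigma$ is even and entire. It satisfies $|\hat\sigma(\zeta)|\le Ce^{2|\operatorname{Im}\zeta|}$ and $\hat\sigma(0)>0$.

\begin{proof}[Proof of Lemma~\ref{lemDivisors}]
Fix $h_0>0$ and $j\ge2$. Apply~\eqref{eqCartan} to $z\mapsto e^{-Cj}\hat\sigma(\pi jz)$ on $\{|z|<2h_0\}$, with $z_0=0$ and $\epsilon=j^{-2}$. We get $|\hat\sigma(\pi hj)|\ge e^{-Cj\log j}$ for all $h\in(0,h_0]$ outside a set of measure $2j^{-2}$. The Borel--Cantelli lemma handles all large $j$. The remaining values of $j$ exclude only countably many $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemRepresentation}]
We divide by $\hat\sigma$ along a complex contour, as is classical for convolution equations.

\emph{Step 1: one point where $\hat\sigma$ is not too small.} Let $y_0:=1+1/\tau$ and
\[
F(p):=\int_0^{2y_0}\sigma(x-y_0)e^{-px}\,dx=e^{-py_0}\hat\sigma(-ip).
\]
For small $x>0$, the second derivative of $\sigma(x-y_0)$ is a positive multiple of $\exp(-\frac12\cot^2\frac{\pi\tau x}2)$. Hence $\sigma(x-y_0)\ge e^{-C/x^2}$ there. Since $\sigma\ge0$, it follows that $F(p)\ge e^{-Cp^{2/3}}$ for large real $p$. The same formula shows that $\sigma(x-y_0)$ has a bounded holomorphic extension to a sector $\{0<|x|\le x_0,\ |\arg x|\le\pi/8\}$.

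Let $F_0(p)$ be the integral of this extension against $e^{-px}$ along the segment $[0,x_0e^{-i\pi/8}]$. It is bounded on the half-plane $\mathcal O:=\{\operatorname{Re}(pe^{-i\pi/8})>0\}$, which contains $1$ and $i$. For $p$ in the first quadrant, Cauchy's theorem gives $|F(p)-F_0(p)|\le Ce^{-c\operatorname{Re}p}$.

Let $j$ be a large integer. Apply~\eqref{eqCartan} to $z\mapsto F_0(jz)/C$, with $z_0=1$, $H=Cj^{2/3}$, $Q=\{|z-i|\le1/10\}$ and $\epsilon=1/(2j)$. Every unit disc inside $jQ$ then contains a point where $|F_0|\ge e^{-C\mm(j)}$. We choose the disc centered at $R+ij$, where $R:=C'\mm(j)$ and $C'$ is large. There $F-F_0$ is negligible. We obtain a point $\zeta_0$ with
\[
|\zeta_0-j|\le R+1,\qquad |\hat\sigma(\zeta_0)|\ge e^{-R}.
\]

\emph{Step 2: a contour.} Apply~\eqref{eqCartan} to $z\mapsto e^{-CR}\hat\sigma(\zeta_0+Rz)$ on $\{|z|<5\}$, with $z_0=0$, $Q=\{|z|\le4\}$ and $\epsilon=1/4$. Some circle centered at $0$ with radius in $[3,4]$ avoids the exceptional discs. We thus get a circle $\Gamma_j$ of radius at most $4R$ that surrounds $[j,j+1]$ at distance at least one. On $\Gamma_j$ we have $|\hat\sigma|\ge e^{-C\mm(j)}$ and $|\operatorname{Im}\zeta|\le C\mm(j)$. For the finitely many small $j\ge0$, any fixed large circle without zeros of $\hat\sigma$ will do.

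\emph{Step 3: representation.} For $|y|\le\sqrt d$, we have $\int_{-B}^B\sigma(y+b)e^{-i\zeta b}\,db=e^{i\zeta y}\hat\sigma(\zeta)$. For $\varrho\in[j,j+1)$, define
\[
\chi_\varrho(b):=\frac1{2\pi i}\oint_{\Gamma_j}\frac{e^{-i\zeta b}}{(\zeta-\varrho)\hat\sigma(\zeta)}\,d\zeta .
\]
Then $|\chi_\varrho|\le e^{C\mm(\varrho)}$ on $[-B,B]$, and Cauchy's formula gives $\int_{-B}^B\sigma(y+b)\chi_\varrho(b)\,db=e^{i\varrho y}$. Writing the Fourier integral of $U$ in polar coordinates, we find $U=K\psi$ on $\Omega$ with
\[
\psi(w,b):=2B\,|S^{d-1}|\,\operatorname{Re}\int_0^\infty\tilde U(\varrho w)\chi_\varrho(b)\varrho^{d-1}\,d\varrho .
\]
This function satisfies the required bound.
\end{proof}

\end{document}
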